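# Hybrid Mechanisms: An Exact Criterion for Partial Strategyproofness and Worst-Case Mixing Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid assignment mechanism runs a strategyproof mechanism with probability $1-\beta$ and a second mechanism with probability $\beta$. Mennle and Seuken gave sufficient conditions under which, for each $r<1$, some hybrid with $\beta>0$ is $r$-partially strategyproof. We give a necessary and sufficient condition and strengthen their bound on $\beta$. Our main result concerns hybrids of Random Serial Dictatorship and Probabilistic Serial with $n$ agents and $m\ge5$ objects of arbitrary capacities: one can take $\beta=(1-r)C^{-m}n^{-(m-2)}$, where $C$ is an absolute constant. For fixed $m$ this decays polynomially in $n$, whereas the earlier guarantee can be exponentially small. For $r>1/2$, the exponent $m-2$ is optimal in the worst case over capacities. With the adaptive Boston mechanism in place of Probabilistic Serial, exponential decay is unavoidable in the worst case when $r>1/2$ and $m\ge7$.

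## 1 Introduction

School seats, dormitory rooms and similar goods are often allocated by lottery on the basis of reported rankings. The designer of such a lottery must compromise. *Random Serial Dictatorship* (RSD) is strategyproof but not ordinally efficient. *Probabilistic Serial* (PS) is ordinally efficient but manipulable. In general, no mechanism that treats equals equally has both properties (Bogomolnaia and Moulin, 2001).

Mennle and Seuken (2013) proposed to compromise by using a *hybrid* $h^\beta=(1-\beta)\varphi+\beta\psi$, where $\varphi$ is strategyproof and $\psi$ is chosen for its efficiency. The hybrid realizes a share $\beta$ of any welfare gain of $\psi$ over $\varphi$. They require it to be *$r$-partially strategyproof*: truthfulness must be optimal for agents whose normalized utilities shrink by a factor $r$ or more from each object to the next. Their main theorem says that if $(\varphi,\psi)$ is *hybrid-admissible*, then every $r<1$ permits some $\beta>0$.

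This leaves two questions. Exactly which pairs have this property? And how large can $\beta$ be when the market is large?

### 1.1 An Exact Criterion

Suppose that an agent demotes one object by one position in its report. We call the probability that it thereby loses on all *other* objects the *leak*. Let $\lambda$ be the largest ratio of the leak under $\psi$ to the probability that $\varphi$ moves.

Theorem 1 shows that, for strategyproof $\varphi$, non-trivial hybrids exist for all $r<1$ if and only if $\psi$ is upper invariant and $\lambda$ is finite. One can then take $\beta=(1-r)/(\lambda+1-r)$. The proof of Mennle and Seuken gives this expression with $1/\varepsilon$ in place of $\lambda$, where $\varepsilon$ is the smallest non-zero change that an agent can cause in its own probabilities under $\varphi$. Their hypotheses imply $\lambda\le1/\varepsilon$.

### 1.2 Mixing Factors for Popular Mechanisms

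For $\varphi=\mathrm{RSD}$, the immediate estimate is $1/\varepsilon\le n!$. Theorem 2 shows that also $1/\varepsilon\le m^n$. No estimate of $\varepsilon$ can give a polynomial guarantee, since $\varepsilon$ can be exponentially small in $n$ with only seven objects.

Our main result, Theorem 3, shows that for RSD and PS with $m\ge5$ objects we nevertheless have
$$\lambda\le C^m n^{m-2}.$$
Theorem 4 supplies a matching example. For fixed $m\ge5$ and $r\in(1/2,1)$, the maximal mixing factor is therefore $\Theta(n^{-(m-2)})$ in the worst case over capacities.

The adaptive Boston mechanism (ABM) behaves differently, although it too is hybrid-admissible with RSD. For fixed $r\in(1/2,1)$, its worst-case mixing factor is $2^{-\Theta(n)}$ for fixed $m\ge7$, and $m^{-(1+o(1))n}$ when $m\to\infty$ and $m=o(n)$.

**Organization of this paper:** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 presents the criterion, Section 5 applies it, and Section 6 concludes. The appendix contains the mechanisms, the examples and the formal proofs.

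## 2 Related Work

The closest work is Mennle and Seuken (2013), whose Theorem 1 we strengthen. They proved that (RSD, PS) and (RSD, ABM) are hybrid-admissible, and they computed maximal mixing factors in small settings. We know of no earlier result on the asymptotic order of these factors.

Partial strategyproofness is developed in Mennle and Seuken (2021). Building on Carroll (2012), Mennle and Seuken (2020) showed that the constraints for adjacent swaps with bound $r$ imply all constraints with bound $r^2$. The qualitative part of our Theorem 1 could also be derived from that result. Our short proof instead uses their *canonical transition* between two reports.

Kojima and Manea (2010) showed that, for a fixed utility function, truthfulness is optimal under PS once all capacities are large. Wang, Wei and Zhang (2020) bounded the multiplicative gain from manipulating PS by $3/2$. Che and Kojima (2010) proved that RSD and PS are asymptotically equivalent as capacities grow, and we borrow their view of lottery numbers as times on the eating clock. We need a different kind of comparison: a multiplicative bound on possibly rare events, valid for all capacities.

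That bound rests on an inequality of Anari and Oveis Gharan (2017), which generalizes permanent inequalities of Schrijver and Gurvits. Our use of it is an instance of the Bethe lower bound studied by Straszak and Vishnoi (2019). Gurvits and Leake (2021) and Gurvits, Klein and Leake (2023) used stable polynomials to bound the probability that counts take prescribed values near their means. Lemmas 2 and 3 follow this approach and keep track of variances, which we need for the exact exponent.

## 3 Formal Model

A *setting* $(N,M,q)$ has $n$ agents, $m$ objects and positive integer capacities with $\sum_jq_j\ge n$. Each agent reports a strict order over $M$. A *mechanism* $\varphi$ maps each profile of reports to a non-negative matrix with row sums $1$ and column sums at most $q_j$. Its row $\varphi_i$ is the lottery of agent $i$.

Agents maximize expected utility. We normalize each utility function $u$ so that $\min_ju(j)=0$. A utility function consistent with an order $P$ satisfies *URBI($r$)* if $u(b)\le r\,u(a)$ whenever $P$ ranks $a$ above $b$.

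**Definition 1 (Partially Strategyproof).** A mechanism is *$r$-partially strategyproof* if truthful reporting is a dominant strategy for every agent whose utility function satisfies URBI($r$). For $r=1$ it is *strategyproof*.

**Definition 2 (Hybrid).** For strategyproof $\varphi$ and arbitrary $\psi$, let $h^\beta=(1-\beta)\varphi+\beta\psi$. The *maximal mixing factor* $\beta^{\max}(r)$ is the largest $\beta\in[0,1]$ for which $h^\beta$ is $r$-partially strategyproof.

The incentive constraints are linear in $\beta$ and hold at $\beta=0$. They therefore hold exactly on $[0,\beta^{\max}(r)]$.

## 4 Partially Strategyproof Hybrid Mechanisms

### 4.1 Swaps and Leaks

A *swap* $\sigma$ consists of an agent $i$, reports $P_{-i}$ of the other agents, and two orders
$$P:\ S\succ a\succ b\succ\cdots,\qquad P':\ S\succ b\succ a\succ\cdots$$
that differ only in the adjacent objects $a$ and $b$. Here $S$ denotes the objects ranked above both. Put $\Delta^\psi(\sigma)=\psi_i(P',P_{-i})-\psi_i(P,P_{-i})$. A mechanism $\psi$ is *upper invariant* if $\Delta^\psi(\sigma)$ always vanishes on $S$.

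**Fact 1** (Mennle and Seuken, 2021).

1. A strategyproof mechanism $\varphi$ reacts to a swap only by moving some probability $\varepsilon^\varphi(\sigma)\ge0$ of agent $i$ from $a$ to $b$.
2. A mechanism that is $r$-partially strategyproof for some $r>0$ is upper invariant.
3. PS is upper invariant and satisfies $\Delta_b^{\mathrm{PS}}(\sigma)\ge0$ for every swap.

A pair $(\varphi,\psi)$ is *hybrid-admissible* if $\varphi$ is strategyproof, $\psi$ is upper invariant, and $\varepsilon^\varphi(\sigma)=0$ implies $\Delta^\psi(\sigma)=0$.

**Definition 3 (Leak).** The *leak* of $\psi$ at $\sigma$ is
$$\ell^\psi(\sigma)=\sum_{j\ne a}\max\{0,-\Delta_j^\psi(\sigma)\}\in[0,1].$$
The *leak ratio* $\lambda(\varphi,\psi)$ is the least $\lambda\ge0$ such that $\ell^\psi(\sigma)\le\lambda\,\varepsilon^\varphi(\sigma)$ for all swaps. It is infinite if there is no such number.

### 4.2 Characterization of the Pairs That Can Be Mixed

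**Theorem 1.** *Fix a setting, a strategyproof mechanism $\varphi$ and any mechanism $\psi$. The following are equivalent:*

- *(a) $\beta^{\max}(r)>0$ for every $r<1$;*
- *(b) $\psi$ is upper invariant and $\lambda=\lambda(\varphi,\psi)$ is finite.*

*If they hold, then for every $r<1$,*
$$\beta^{\max}(r)\ge\frac{1-r}{\lambda+1-r}.$$

*Proof outline (formal proof in Appendix C.1).* We decompose a misreport into swaps, each of which demotes the best object that it can affect. The gain under $\psi$ is then at most $u(a)\ell^\psi$, and the loss under $\varphi$ is at least $(1-r)u(a)\varepsilon^\varphi$. Conversely, $\psi$ must satisfy the incentive constraints by itself at swaps that $\varphi$ ignores. ∎

Condition (b) is strictly weaker than hybrid-admissibility. For example, it holds with $\lambda=0$ for a constant $\varphi$ and $\psi=\mathrm{RSD}$.

## 5 Application to Pairs of Popular Mechanisms

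From now on, $\varphi=\mathrm{RSD}$. The choices made before $i$'s turn do not depend on $i$'s report, so
$$\varepsilon^{\mathrm{RSD}}(\sigma)=\Pr[\text{at } i\text{'s turn, } S \text{ is exhausted and } a,b \text{ are available}].\tag{1}$$

### 5.1 Hybrids of RSD and an Arbitrary Mechanism

**Theorem 2.** *In every setting, each non-zero value of $\varepsilon^{\mathrm{RSD}}$ is at least $m^{-n}$. Hence $\lambda(\mathrm{RSD},\psi)\le m^n$ whenever this ratio is finite.*

The proof is in Appendix C.2. The bound applies to ABM, since (RSD, ABM) is hybrid-admissible (Mennle and Seuken, 2013).

### 5.2 Hybrids of RSD and PS

**Theorem 3.** *There is an absolute constant $C$ such that, in every setting with $m\ge5$ and for every $r<1$, the pair (RSD, PS) satisfies*
$$\lambda\le C^mn^{m-2}\qquad\text{and}\qquad\beta^{\max}(r)\ge(1-r)\,C^{-m}n^{-(m-2)}.$$

*Proof outline (formal proof in Appendix C.3).* The leak is controlled by the length of a time window in which the agent can eat either $a$ or $b$. We generate the RSD order from random arrival times, and we label each agent with the object that it eats under PS when it arrives. If the labels occur the right numbers of times, RSD reproduces the available set of PS. We bound the probability of this event using stable polynomials. A variance argument then gives the exact exponent. ∎

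### 5.3 Tightness

**Theorem 4.** *Let $1/2<r<1$.*

1. *For $5\le m\le n$, there are capacities for which (RSD, PS) satisfies*
$$\beta^{\max}(r)\le\frac{1-r}{2r-1}\cdot\frac{2^m(n-m+2)!}{n!}.$$
*If $m=n$, these are unit capacities.*

2. *For $7\le m\le n$, put $L=\lfloor(m-3)/2\rfloor$ and $Q=\lfloor(n-3)/L\rfloor-1$. There are capacities for which (RSD, ABM) satisfies*
$$\beta^{\max}(r)\le\frac{1-r}{2r-1}\cdot3\binom nL\frac{(Q!)^L}{(QL)!}.$$

The two examples in Appendix B prove this theorem. Let $\beta^*_\psi(n,m,r)$ be the infimum of $\beta^{\max}(r)$ for $(\mathrm{RSD},\psi)$ over all capacity vectors.

**Corollary 1.** *Fix $r\in(1/2,1)$.*

1. *For $5\le m\le n$,*
$$(1-r)\,C^{-m}\ \le\ n^{m-2}\,\beta^*_{\mathrm{PS}}(n,m,r)\ \le\ \frac{1-r}{2r-1}\,6^m.$$
2. *For fixed $m\ge7$, we have $\beta^*_{\mathrm{ABM}}=2^{-\Theta(n)}$. If $m\to\infty$ and $m=o(n)$, then $\beta^*_{\mathrm{ABM}}=m^{-(1+o(1))n}$.*

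*Proof.* The lower bounds follow from Theorems 1–3. For the upper bounds, apply Theorem 4. In part 1, use $n!/(n-m+2)!\ge(n/3)^{m-2}$. In part 2, use $QL\ge n-m$, $\binom nL\le\min\{n^L,2^n\}$ and
$$\frac{(QL)!}{(Q!)^L}\ge\max\left\{\frac{L^{QL}}{(n+1)^L},\ \left(\frac L3\right)^{QL}\right\}.\qquad∎$$

## 6 Conclusion

Upper invariance and a finite leak ratio characterize the mechanisms that can be mixed into a given strategyproof one for every $r<1$. The size of the ratio separates two mechanisms that hybrid-admissibility treats alike. For fixed $m\ge7$ and $r\in(1/2,1)$, the worst-case share that RSD can absorb decays polynomially in $n$ for PS and exponentially for ABM.

Our upper bounds concern $r>1/2$ and unfavorable capacities, and particular settings may allow much larger shares. We have not determined the best constant $C$, nor the base of the exponential for ABM when $m$ is fixed.

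# Appendix

## A Mechanisms

**RSD.** The agents are ordered uniformly at random. Each in turn takes a unit of its best available object.

**PS.** During the time interval $[0,1]$, each agent eats its best available object at unit speed. An object is exhausted once $q_j$ units of it have been eaten. The amounts eaten are the assignment probabilities.

**ABM.** One priority order is drawn uniformly at random. In each round, every unassigned agent applies to its best object among those with capacity left at the start of the round. Objects accept applicants permanently, by priority, up to their remaining capacity.

## B Examples Proving Theorem 4

In both examples, unlisted objects are ranked below $z$, and agent $i$ considers swapping $x$ and $y$. We use URBI($r$) utilities with $u(x)=1$ and $u(y)=r$, and let $u(z)\downarrow0$. If the swap gains $G>0$ under $\psi$ in this limit, then
$$\beta^{\max}(r)\le(1-r)\,\varepsilon^{\mathrm{RSD}}(\sigma)/G.\tag{2}$$

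### Example 1 (PS)

Let $k=m-4$ and $Q=n-m+1$. Object $s_0$ has capacity $Q$, and $s_1,\dots,s_k,x,y,z$ have capacity one. Total capacity is $n$. The preferences are:

| Agents | Preferences |
|---|---|
| $Q$ agents | $s_0\succ z$ |
| $c_l$, for $1\le l<k$ | $s_{l-1}\succ s_l\succ z$ |
| $c_k$ | $s_{k-1}\succ s_k\succ y\succ z$ |
| $d_x$ | $x\succ z$ |
| $d_y$ | $y\succ z$ |
| $i$ | $s_k\succ x\succ y\succ z$ |

We compute as if $z$ had unlimited capacity, and check that its capacity does not bind.

Under PS, object $s_l$ is exhausted at time $1-2^{-l}/(Q+1)$, by induction on $l$. Put $w=2^{-k}/(Q+1)$. At time $1-w$, each of $x$ and $y$ has $w$ units left, and $c_k$ moves to $y$.

The shares of $i$ in $(x,y,z)$ are then $(w/2,0,w/2)$ if it is truthful, and $(w/3,w/3,w/3)$ after the swap. Thus $G=w(2r-1)/6$. In both runs the other $n-1$ units are fully eaten, so exactly one unit of $z$ is eaten.

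Under RSD, consider the turns before $i$. Object $s_k$ is available to $c_k$, so only $d_x$ and $d_y$ can take $x$ and $y$. At most one of the $Q+1$ claimants of $s_0$ misses it. For $l\ge2$, agent $c_l$ misses its first choice only if $c_{l-1}$ took it. The displaced agents thus form a chain, and at most one of them takes $z$.

The event in (1) therefore occurs exactly when the $Q$ agents come first, then $c_1,\dots,c_k,i$ in this order, and then $d_x,d_y$ in either order. Its probability is $2\,Q!/n!$. By (2),
$$\beta^{\max}(r)\le\frac{1-r}{2r-1}\cdot\frac{12\cdot2^{m-4}(Q+1)!}{n!},$$
which proves part 1. ∎

### Example 2 (ABM)

Objects $c_1,\dots,c_L,x,y$ have capacity one, objects $o_1,\dots,o_L$ have capacity $Q$, and $z$ has capacity $n$. There are $L$ groups of $Q$ agents each.

| Agents | Preferences |
|---|---|
| group $1$ | $o_1\succ z$ |
| group $l$, for $2\le l\le L$ | $c_1\succ\dots\succ c_{l-1}\succ o_{l-1}\succ o_l\succ z$ |
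| $L+2$ *fillers* | $c_1\succ\dots\succ c_L\succ x\succ y\succ z$ |
| $i$ | $c_1\succ\dots\succ c_L\succ o_L\succ x\succ y\succ z$ |

Any remaining agents rank $z$ first. If $m$ is even, we add one unlisted object.

Under either mechanism, suppose that group $l\ge2$ fills $o_l$. Its members then found $o_{l-1}$ exhausted, and none of them holds it. So group $l-1$ had already filled $o_{l-1}$. The swap matters only if $o_L$ is filled without $i$, hence by group $L$, and then every group fills its own object.

Under RSD, this requires all of group $l-1$ to precede all of group $l$, for each $l$. Therefore
$$0<\varepsilon^{\mathrm{RSD}}(\sigma)\le(Q!)^L/(QL)!.$$
For positivity, let $L$ fillers choose first, then the groups in order, then $i$.

Under ABM, object $c_l$ is assigned in round $l$. By the observation above, the swap can matter only on the event $W$ that all of $c_1,\dots,c_L$ go to fillers. This event does not depend on the swap. It occurs if $L$ given fillers have the top priorities, so $\Pr[W]\ge1/\binom nL$.

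On $W$, group $l$ fills $o_l$ in round $l$. Agent $i$ and two fillers reach round $L+1$. These three made identical applications and lost, so their relative priorities are uniform conditional on $W$. If truthful, $i$ gets each of $x,y,z$ with probability $1/3$. After the swap it gets $y$. Hence $G=\Pr[W](2r-1)/3$, and (2) proves part 2. ∎

## C Omitted Proofs

### C.1 Proof of Theorem 1

Assume (b), and let $\beta\lambda\le(1-\beta)(1-r)$. Fix a true order $a_1\succ\dots\succ a_m$, a consistent URBI($r$) utility function $u$, and a misreport. Transform the misreport into the true order by adjacent swaps: move $a_1$ up to the first position, then $a_2$ to the second, and so on.

Each step reverses a swap $\sigma$ with $a=a_k$ and $b=a_l$, where $l>k$ and $a_1,\dots,a_{k-1}\in S$. By upper invariance, every object $j$ with $\Delta^\psi_j\ne0$ has $0\le u(j)\le u(a)$. The entries of $\Delta^\psi$ sum to zero, so
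$$\langle u,\Delta^\psi\rangle=\sum_{j\ne a}\big(u(a)-u(j)\big)\big(-\Delta^\psi_j\big)\le u(a)\,\ell^\psi\le u(a)\,\lambda\,\varepsilon^\varphi.$$
Also $\langle u,\Delta^\varphi\rangle=-\varepsilon^\varphi\,(u(a)-u(b))\le-(1-r)u(a)\varepsilon^\varphi$. Each step towards the true order thus weakly raises expected utility under $h^\beta$. This proves the bound, and with it (a).

Assume (a). By Fact 1, both $\varphi$ and some $h^\beta$ with $\beta>0$ are upper invariant, so $\psi$ is too.

Let $\sigma$ be a swap with $\varepsilon^\varphi(\sigma)=0$. Every $u$ consistent with $P$ satisfies URBI($r$) for some $r<1$, so $\langle u,\Delta^\psi\rangle\le0$. By continuity, $\Delta^\psi$ has non-positive sum on the top $k$ objects of $P$, for every $k$. The reverse swap shows that it has non-negative sum on the top $k$ objects of $P'$. These sets coincide unless $k=|S|+1$.

Hence $\Delta^\psi$ vanishes outside $\{a,b\}$, and $\Delta^\psi_b=-\Delta^\psi_a\ge0$. So $\ell^\psi(\sigma)=0$. There are finitely many swaps, so $\lambda$ is finite. ∎

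### C.2 Proof of Theorem 2

Take an order of the agents in which the event in (1) occurs. Let $j_1,\dots,j_k$ be the objects exhausted before $i$'s turn, in order of exhaustion. Then $k\le m-2$. A taker of $j_l$ prefers to it only objects among $j_1,\dots,j_{l-1}$.

Form $k+2$ blocks: the takers of $j_1$, …, the takers of $j_k$, then $i$, then everyone else. Whenever the blocks choose in this sequence, block $l$ takes $j_l$ for each $l\le k$, and the event in (1) occurs. The probability of this sequence is the reciprocal of a multinomial coefficient with $k+2$ parts. It is therefore at least $m^{-n}$. Since leaks are at most $1$, the bound on $\lambda$ follows. ∎

### C.3 Proof of Theorem 3

We need three lemmas. The first bounds the leak of PS. Its contraction step is an instance of the principle that monotone, mass-preserving dynamics do not expand $\ell_1$ distances (Crandall and Tartar, 1980).

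**Lemma 1.** *If $\ell^{\mathrm{PS}}(\sigma)>0$, there is a window $[t_0,t_0+\delta)\subseteq[0,1)$ with $\ell^{\mathrm{PS}}(\sigma)\le2m\delta$ and the following property. In the PS run with report $P$, throughout the window, $S$ is exhausted while $a$, $b$ and at least one further object are available.*

*Proof.* The runs for $P$ and $P'$ agree until the time $t_0$ at which $S$ is exhausted, where $t_0=0$ if $S$ is empty. They do not agree throughout, so $t_0<1$ and both $a$ and $b$ are available at $t_0$. Let $t_0+\delta$ be the first time at which $a$ or $b$ is exhausted in either run, or $1$ if there is no such time. Until then, all other agents behave identically in the two runs.

By Fact 1, only objects ranked below $a$ and $b$ contribute to the leak. If $t_0+\delta=1$, or if only $a$ and $b$ remain at some time in the window, then $i$ eats no such object in either run. Both cases are therefore excluded.

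At time $t_0+\delta$, the vectors $R,R'$ of remaining supply differ by $\delta$ on $a$ and on $b$, in opposite directions, and agree elsewhere. In one of the runs, the reported order of $a$ and $b$ no longer matters. We may thus regard both runs as continuing with the same reports.

At any later time, let $J=\{j:R_j>R'_j\}$. An agent who eats $j\in J$ under $R'$ also eats from $J$ under $R$. Indeed, $j$ is available under $R$, and any better object available under $R$ is exhausted under $R'$. So the piecewise linear function $\sum_j(R_j-R'_j)^+$ does not increase, and it stays at most $\delta$. The same holds with the runs exchanged.

Let $T$ be a set of top-ranked objects of $P$ that contains $a$ and $b$. The share of $i$ in $T$ equals the time at which $T$ is exhausted, or $1$ if it never is. When $T$ is exhausted in one run, at most $\delta$ of it remains in the other, where $i$ is eating it. The two shares thus differ by at most $\delta$. Taking differences gives $|\Delta^{\mathrm{PS}}_j|\le2\delta$ for each $j$ below $a$ and $b$. ∎

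The next two lemmas concern *stochastic* matrices, whose rows $e$ are probability vectors. For a set $U$ of columns, write
$$B_e(U)=\sum_{j\in U}B_{ej},\qquad B(U)=\sum_eB_e(U),\qquad \operatorname{var}_B(U)=\sum_eB_e(U)\big(1-B_e(U)\big),$$
and $\operatorname{sd}_B=\sqrt{\operatorname{var}_B}$. If each row independently draws a column, then the number $Z(U)$ of draws in $U$ has mean $B(U)$ and variance $\operatorname{var}_B(U)$. Put $\mathrm{KL}(B\|A)=\sum_{e,j}B_{ej}\log(B_{ej}/A_{ej})$.

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. Non-zero affine forms with non-negative coefficients, elementary symmetric polynomials $\mathrm{Sym}_k$, and products of these are stable. For vectors we write $y^\alpha=\prod_jy_j^{\alpha_j}$, with $0^0=1$.

**Fact 2** (Anari and Oveis Gharan, 2017, Theorem 1.1). *Let $f,g$ be stable multilinear polynomials in $d$ variables, with non-negative coefficients $f_I,g_I$. For every $\alpha\in[0,1]^d$,*
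$$\sum_If_Ig_I\ge\alpha^\alpha(1-\alpha)^{1-\alpha}\ \inf_{y>0}\frac{f(y)}{y^\alpha}\ \inf_{y>0}\frac{g(y)}{y^\alpha}.$$

**Fact 3** (Darroch, 1964). *If a sum of independent Bernoulli variables has an integer mean, then this mean is a most likely value.*

**Lemma 2.** *Let $A,B$ be stochastic matrices with $\mathrm{KL}(B\|A)<\infty$, and let $z$ be a column. Let the rows draw columns according to $A$. With probability at least*
$$\exp\big(-\mathrm{KL}(B\|A)\big)\prod_{j\ne z}\frac1{12\,(1+\operatorname{sd}_B(j))},$$
*we have $Z(j)\le\lceil B(j)\rceil$ for all $j$, with equality whenever $B(j)$ is an integer.*

*Proof.* Put $v_j=\lceil B(j)\rceil$ and $d=\sum_j(v_j-B(j))$, an integer. If $d>0$, append to both matrices $d$ rows with entries $(v_j-B(j))/d$. This preserves the divergence and at most doubles each $1+\operatorname{sd}_B(j)$. The new rows never draw a column whose sum was already an integer. It therefore suffices to treat integer column sums $v_j$, with $6$ in place of $12$.

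Apply Fact 2 with $\alpha=B$ and
$$f(y)=\prod_e\sum_jA_{ej}y_{ej},\qquad g(y)=\prod_e(1+y_{ez})\prod_{j\ne z}\mathrm{Sym}_{v_j}\big((y_{ej})_e\big).$$
The left side is the probability that $Z(j)=v_j$ for all $j\ne z$, which forces $Z(z)=v_z$. By the weighted AM–GM inequality, $f(y)/y^B\ge\exp(-\mathrm{KL}(B\|A))$.

The remaining terms factor over the columns. Column $z$ contributes at least $1$, again by AM–GM. For another column $x$, with sum $k$ and $s^2=\sum_ex_e(1-x_e)$, we must show that for all $y>0$,
$$x^x(1-x)^{1-x}\,\frac{\mathrm{Sym}_k(y)}{y^x}\ge\frac1{6(1+s)}.\tag{3}$$

This is clear if $x$ is all zeros or all ones. Otherwise rescale $y$, which does not change the left side, so that the numbers $x'_e=y_e/(1+y_e)$ sum to $k$. The left side then equals $\exp(D)\Pr[Z'=k]$. Here $Z'$ is a sum of independent Bernoulli($x'_e$) variables, and $D=\sum_eD_e$, where $D_e$ is the divergence of Bernoulli($x_e$) from Bernoulli($x'_e$).

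Let $s'$ be the standard deviation of $Z'$. Chebyshev's inequality and Fact 3 give $\Pr[Z'=k]\ge3/(4+16s')$.

Write $x_e=\sin^2\omega$ and $x'_e=\sin^2\omega'$, with angles in $[0,\pi/2]$. By Jensen's inequality,
$$D_e\ge-2\log\cos(\omega-\omega')\ge\sin^2(\omega-\omega')\ge\Big(\sqrt{x_e(1-x_e)}-\sqrt{x'_e(1-x'_e)}\Big)^2.$$
Hence $s'\le s+\sqrt D$. Since $1+4\sqrt D\le3\exp(D)$, the left side of (3) is at least $3/(12+16s)$. This proves (3). ∎

**Lemma 3.** *Let $p$ be a stochastic matrix, let $E$ be a set of $k$ columns with integer targets $q_j$, and let $\theta\in(0,1]$. Suppose that*
$$q(U)-1+\theta\le p(U)\le q(U)\qquad\text{for all }U\subseteq E,$$
*where $q(U)=\sum_{j\in U}q_j$. Then there are a stochastic matrix $B$ and a chain $\emptyset=U_0\subset U_1\subset\dots\subset U_k=E$ with $|U_l|=l$ such that, for*
$$V_l=\operatorname{var}_p(U_l),\qquad\chi_l=\max\{\theta,\min\{1,V_l\}\},$$
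*the following hold:*

1. *$B(j)=q_j$ for $j\in E$, and $B_{ej}\le p_{ej}$ for $j\notin E$;*
2. *$\exp\mathrm{KL}(B\|p)\le\prod_{l=1}^k(4/\chi_l)$;*
3. *$\operatorname{sd}_B(j)\le2+\sqrt{V_{l-1}}+\sqrt{V_l}$ for $j\in U_l\setminus U_{l-1}$.*

*Proof.* Let the rows draw according to $p$. We first show that for $U\subseteq E$, $V=\operatorname{var}_p(U)$ and $\gamma\ge0$,
$$\mathbb E\exp\big(\gamma(Z(U)-q(U))\big)\ge\tfrac14\max\{\theta,\min\{1,V\}\}.\tag{4}$$
The integer variable $\xi=Z(U)-q(U)+1$ has mean at least $\theta$. For $\gamma\le1$, Jensen's inequality bounds the left side below by $\exp(-1)$. For $\gamma\ge1$, we have $\exp(\gamma(\xi-1))\ge\xi^+$, and $\mathbb E\xi^+\ge\theta$. The fourth central moment of $\xi$ is at most $V+3V^2$, so Hölder's inequality also gives
$$\mathbb E\xi^+\ge\tfrac12\mathbb E|\xi-\mathbb E\xi|\ge\frac V{2\sqrt{1+3V}}\ge\tfrac14\min\{1,V\}.$$
This proves (4).

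For a vector $s\ge0$ supported on $E$, define
$$\Phi(s)=\log\mathbb E\exp\sum_{j\in E}s_j(Z(j)-q_j).$$
Let $B^s$ be the stochastic matrix whose rows are proportional to $p_{ej}\exp(s_j)$. Then $\partial_j\Phi=B^s(j)-q_j$, and $B^s_{ej}\le p_{ej}$ whenever $s_j=0$.

Sorting the entries of $s$ gives a chain with $s=\sum_l\gamma_l\mathbf 1_{U_l}$ and $\gamma_l\ge0$. Indicators of nested sets are similarly ordered. Chebyshev's association inequality, applied in each row, and (4) therefore give
$$B^s_e(U_l)\ge p_e(U_l),\qquad\exp\Phi(s)\ge\prod_l\mathbb E\exp\big(\gamma_l(Z(U_l)-q(U_l))\big)\ge\prod_l\frac{\chi_l}4.\tag{5}$$
In particular, $\Phi\ge k\log(\theta/4)$.

For $\zeta>0$, let $s$ minimize $\Phi(s)+\zeta\|s\|^2$ over $s\ge0$. If $s_j=0$, optimality gives $\partial_j\Phi\ge0$, while $B^s(j)\le p(j)\le q_j$ gives the reverse inequality. Thus $\nabla\Phi(s)=-2\zeta s$ in all coordinates, and
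$$\mathrm{KL}(B^s\|p)=\langle s,\nabla\Phi(s)\rangle-\Phi(s)\le-\Phi(s).$$
Moreover, $\zeta\|s\|^2\le-\Phi(s)$ is bounded, so $\nabla\Phi(s)\to0$ as $\zeta\to0$.

Choose a sequence $\zeta\to0$ along which the chain is constant and $B^s$ converges to some $B$. Statements 1 and 2 follow. By (5), the numbers $B_e(U_l)-p_e(U_l)$ are non-negative, and they sum to at most $1$. So $\operatorname{var}_B(U_l)\le V_l+1$. Statement 3 follows from $Z(j)=Z(U_l)-Z(U_{l-1})$. ∎

**Proof of the theorem.** Below, $C$ denotes absolute constants that may change from line to line, and $\lesssim$ hides one such constant.

Fix a swap with positive leak, its window from Lemma 1, and the PS run with report $P$. We will show that
$$\varepsilon^{\mathrm{RSD}}(\sigma)\ge C^{-m}\,\delta\,n^{-(m-2)}.\tag{6}$$
Lemma 1 then gives the bound on $\lambda$, and Theorem 1 gives the bound on $\beta^{\max}$.

**Step 1: Arrival times and labels.** The exhaustion times cut $[0,1]$ into at most $m$ intervals, which we call *phases*. Put $\eta=1/n$. Start with Lebesgue measure on $[0,1]$. Add mass $\eta$, spread uniformly, to each phase and to each half of the window. The total mass $\Lambda$ satisfies $\Lambda^n\le\exp(m+2)$.

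Let the agents draw independent arrival times from the normalized measure and choose objects in order of arrival. This implements RSD.

Condition on $i$ arriving at a time $t$ in the first half of the window. Put
$$w=1-t\ge\frac\delta2,\qquad\theta=\frac{w+\eta}{1+\eta}\ge\frac1{2n}.$$
Let $E$ be the set of objects exhausted by time $t$ under PS, and let $k=|E|$ and $F=M\setminus E$. Then $S\subseteq E$, and $F$ contains $a$, $b$ and a third object $z$.

If an agent $e\ne i$ arrives before $t$, label it with the object that it eats under PS at its arrival time. Otherwise label it $*$. The labels are independent, and we denote their stochastic matrix by $A$. Call them *good* if
$$Z(j)=q_j\ \ (j\in E),\qquad Z(j)\le q_j\ \ (j\in F),\qquad Z(a)<q_a,\qquad Z(b)<q_b.$$

With good labels, every agent arriving before $t$ takes its label. We verify this by induction on arrival time. Any object $j$ that the agent prefers is already exhausted under PS, so $j\in E$, and all $q_j$ agents labeled $j$ have arrived and taken it. The agent's own label is still available, because no label is used beyond capacity.

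Good labels therefore imply the event in (1).

**Step 2: The probability of good labels.** For $e\in N$, let $X_{ej}$ be the amount of $j$ that $e$ eats by time $t$, and let $X_{e*}=w$.

If we merge all columns of $X$ outside $E$, all row and column sums are integers. By integrality of the transportation polytope, the merged matrix is a convex combination of zero-one matrices with the same sums. In one of these, $i$ gets the merged column. Delete row $i$ from it, read the merged column as $*$, and call the result $Y$. Thus $Y$ assigns each $j\in E$ to exactly $q_j$ agents other than $i$, all of whom eat $j$, and assigns the others to $*$.

On the rows $e\ne i$, define $p=(X+\eta Y)/(1+\eta)$. An agent who eats $j\in E$ does so for at least one whole phase before $t$. Also, $[t,1]$ contains the second half of the window. Hence
$$\Lambda A_{ej}\ge p_{ej}\ \ (j\in M),\qquad\Lambda A_{e*}\ge\theta\ge p_{e*}\ge w/2.\tag{7}$$
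We have $p(j)\le q_j$ for $j\in M$. For $U\subseteq E$,
$$p(U)=q(U)-\frac{X_i(U)}{1+\eta}\ge q(U)-1+\theta.$$

Obtain $p'$ from $p$ by moving the fraction $1/q_a$ of each entry in column $a$, and the fraction $1/q_b$ of each entry in column $b$, to column $*$. Row $e$ moves $\alpha_e=p_{ea}/q_a+p_{eb}/q_b$.

Apply Lemma 3 to $p'$, which agrees with $p$ on $E$. The resulting matrix $B$ has $B(j)=q_j$ on $E$, $B(j)\le q_j$ on $F$, and $B(j)\le q_j-1$ for $j\in\{a,b\}$. The event in Lemma 2 therefore implies good labels.

By (7) and $B_{e*}\le p'_{e*}\le\theta+\alpha_e$,
$$\begin{aligned}\mathrm{KL}(B\|A)-\mathrm{KL}(B\|p')&\le n\log\Lambda+\sum_e(\theta+\alpha_e)\log\Big(1+\frac{\alpha_e}\theta\Big)\\&\le m+4+\sum_{j\in\{a,b\}}\log\Big(1+\frac2{\theta q_j}\Big).\end{aligned}$$
For the second line, use $\theta\log(1+\alpha_e/\theta)\le\alpha_e$ and $\sum_ep_{ej}/q_j\le1$, together with the following consequence of the convexity of $x\log(1+x/\theta)$:
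$$\alpha_e\log\Big(1+\frac{\alpha_e}\theta\Big)\le\sum_{j\in\{a,b\}}\frac{p_{ej}}{q_j}\log\Big(1+\frac{2p_{ej}}{\theta q_j}\Big).$$

Next, $\operatorname{sd}_B(j)\le\sqrt{\min\{q_j,n\}}$ for $j\in F$, and $1+\operatorname{sd}_B(*)\le1+\sqrt{n\theta+2}\lesssim\sqrt{n\theta}$. For $j\in\{a,b\}$, it follows that
$$\big(1+\operatorname{sd}_B(j)\big)\Big(1+\frac2{\theta q_j}\Big)\lesssim\sqrt n+\frac1\theta.$$
Both $\sqrt n+1/\theta$ and $(\sqrt n+1/\theta)\sqrt{n\theta}$ are $\lesssim n$. So the columns $a$, $b$ and $*$ together cost a factor $\lesssim n^2$. Lemmas 2 and 3 now yield
$$\Pr[\text{good labels}]\ge\frac1{C^mn^2\,\Gamma},\tag{8}$$
where
$$\Gamma=n^{(|F|-3)/2}\prod_{l=1}^k\kappa_l,\qquad\kappa_l=\frac{1+\sqrt{V_{l-1}}+\sqrt{V_l}}{\chi_l}.$$

**Step 3: Bounding $\Gamma$.** Put $H=\max\{1,1/(nw)\}$. We claim that
$$\Gamma\le C^mn^{m-4}H.\tag{9}$$

Call an index $l$ *active* if $V_l\ge1/32$. Each maximal run of active indices forms a *block*, together with the index that follows it if there is one. In that case the block is *closed*.

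An index outside all blocks has $\kappa_l\lesssim1/\chi_l\lesssim n$. A non-closed block of $\rho$ indices contributes at most $C^\rho n^{\rho/2}$ to the product.

Consider a closed block with $\rho\ge1$ active indices and last index $l$. Let $V\le n$ be its largest variance. The block contributes at most $C^{\rho+1}V^{(\rho+1)/2}/\chi_l$, which we bound in two ways.

- Since $\chi_l\ge1/(2n)$, the contribution is at most $C^{\rho+1}n^{\rho+1}$.
- By (7), $1-p_e(U_l)\ge w/2$ in every row. The sets of the chain are nested, so $V_l\ge(w/2)\,p(U_l)\ge wV/2$. The contribution is therefore at most
$$C^{\rho+1}\max\big\{V^{(\rho+1)/2},\,V^{(\rho-1)/2}/w\big\}\le C^{\rho+1}n^\rho H.$$

If there is a closed block, use the second bound for it and the first for all other closed blocks. Then $\prod_l\kappa_l\le C^mn^{k-1}H$. This gives (9), since $k+|F|=m$.

Otherwise the active indices are the last $\rho\ge0$ indices, and
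$$\Gamma\le C^m\,n^{\,m-3-(\rho+|F|-3)/2}.$$
This gives (9) if $\rho+|F|\ge5$. Assume from now on that $\rho+|F|\le4$. Since $m\ge5$, the set $E$ is non-empty. We will examine the first two objects to be exhausted.

For $j\in E$, put $D_j=\sum_{e\in N}\min\{X_{ej},1-X_{ej}\}$. The column sums to an integer, so the term of $i$ is at most the sum of the other terms. Also $p_{ej}(1-p_{ej})\ge\frac12X_{ej}(1-X_{ej})$ by concavity. Hence
$$\operatorname{var}_p(j)\ge D_j/8.\tag{10}$$

If $D_j<1$, rounding each entry of the column to the nearest integer, with ties rounded up, preserves the sum $q_j\ge1$. All entries are below $1$. So some entry is rounded up, and consequently some positive entry is rounded down.

Let $j_1$ be an object exhausted at the first exhaustion time $\tau_1$. Its positive entries all equal $\tau_1$, so $D_{j_1}\ge1$. For $j\in U_l\setminus U_{l-1}$ we have
$$\operatorname{sd}_p(j)\le\sqrt{V_{l-1}}+\sqrt{V_l}.\tag{11}$$
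By (10) and (11), one of the two indices $l-1,l$ belonging to $j_1$ is active. It follows that $\rho=1$, $|F|=3$, $k=m-3\ge2$, and $U_k\setminus U_{k-1}=\{j_1\}$. In particular, no other object is exhausted at $\tau_1$.

Let $j_2\in E$ be exhausted at the next exhaustion time $\tau_2$. Its positive entries equal $\tau_2$ or $\tau_2-\tau_1$. If $D_{j_2}<1$, both values occur, the first being rounded up and the second down. In every case, therefore,
$$D_{j_2}\ge(1-\tau_2)+(\tau_2-\tau_1)=1-\tau_1.$$
By (10) and (11), some index $1\le l<k$ has $V_l\ge(1-\tau_1)/32$. For this index, $\kappa_l\lesssim1/(1-\tau_1)$.

Finally, $\tau_1<1$ is a fraction with denominator at most $n$, so $1-\tau_1\ge1/n$. Since $|p_{ej}-X_{ej}|\le\eta$, we have $\operatorname{var}_p(j_1)\le n(1-\tau_1)+1$. As $\sqrt{V_k}\le\sqrt{V_{k-1}}+\operatorname{sd}_p(j_1)$, this gives $\kappa_k\lesssim\sqrt{n(1-\tau_1)}$. Hence
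$$\kappa_l\kappa_k\lesssim\sqrt{n/(1-\tau_1)}\le n.$$
The other $k-2$ factors are each $\lesssim n$. So $\Gamma\le C^mn^{k-1}=C^mn^{m-4}$, which completes the proof of (9).

**Step 4: Averaging over $t$.** Since $w\ge\delta/2$, we have $H\le1+2/(n\delta)$ for every $t$ in the first half of the window. Agent $i$ arrives there with probability at least
$$\frac{\delta/2+\eta}\Lambda=\frac\delta{2\Lambda}\Big(1+\frac2{n\delta}\Big).$$
Multiplying by the bound from (8) and (9) gives (6), and the theorem follows. ∎
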